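# Sharp order thresholds for gated state-space models with observability and roots of unity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gated convolution model of order $k$, such as H3 or Hyena, mixes a sequence of length $n$ with a product of diagonal gates and $k$ causal convolutions. We determine, to leading order, when such products become as expressive as causal attention. We read the transposed Jacobian of the model as an observability matrix and certify its rank with roots of unity. We obtain three results. When the filters are fixed and only the gates vary, the threshold is $n/2+o(n)$. When the filters also vary, counting parameters suggests $n/4$, but below order $(2-\sqrt3)n-1$ almost no attention matrix can even be approximated. At order $(2-\sqrt3)n+O(\sqrt{n\log n})$, every real causal matrix with nonzero diagonal is represented exactly.

**Key words.** Hyena, state-space models, gated convolutions, causal attention, observability, roots of unity, Toeplitz matrices

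**Contents.** I. Introduction · II. Preliminaries · III. Introductory methods · IV. Theoretical results · V. Conclusions and limitations · References · Appendix

## I. Introduction

H3 (Fu et al., 2023) and Hyena (Poli et al., 2023) replace attention by alternating two cheap operations: a causal convolution and a multiplicative gate. On one channel and for one input, the sequence is multiplied by

$$W=D_0T_1D_1\cdots T_kD_k, \tag{1}$$

where each $D_j$ is diagonal and each $T_j$ is lower triangular Toeplitz. The number $k$ is the *order*. The matrix $W$ stands in for a causal attention matrix, so we ask how large $k$ must be for (1) to reach all of them.

Poli et al. motivate higher orders by analogy with butterfly decompositions, whose length governs their expressivity. They do not quantify the dependence, and we know of no sharp bound in later work. Elementary arguments place the answer between about $n/4$ and $n$. We show that it is $(2-\sqrt3+o(1))n\approx0.268n$, and $(1/2+o(1))n$ if the filters may not depend on the target.

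### A. Related work

Our starting point is Gracyk (2025). That paper enforces observability of a state-space layer by making the kernels of its output blocks intersect trivially, and it uses distinct roots of unity and Vandermonde structure as certificates. We borrow this viewpoint and change the hidden state: ours is a direction in matrix space, and each layer observes part of it. We use none of that paper's theorems.

The closest factorization results are not causal. Products of diagonal and circulant matrices were studied by Schmid et al. (2000), and Huhtanen and Perämäki (2015) showed that $2n-1$ factors suffice for a generic complex matrix. Moczulski et al. (2016) and Araujo et al. (2020) built neural layers on this result. Ye and Lim (2016) factor a generic complex matrix into $\lfloor n/2\rfloor+1$ unrestricted Toeplitz matrices. For sequence models, Arora et al. (2024) simulate arithmetic circuits by gated convolutions with polylogarithmic overhead, using padding and mixing across channels. Wessels et al. (2026) identify one gated mixer with a matrix $DTD'$.

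Several tools are adapted from elsewhere. We compute ranks by monomial degeneration, as Draisma (2008) does for secant varieties. Our use of $\gcd(z^s-1,z^{s'}-1)$ is the polynomial form of the theorem of Fine and Wilf (1965). Lemma 2 refines an open-set argument of Blekherman and Teitler (2015). Lemma 4 uses the deletion method, and the packing in Lemma 6 is a constant-sum coupling in the sense of Wang and Wang (2016).

### B. Contributions

- We reduce exact universality over the reals to observability at a single point.
- With fixed filters, order $n/2$ is necessary and order $(p+1)/2$ is sufficient, where $p$ is the least prime above $n$.
- With free filters, we find an obstruction that raises the lower bound from about $n/4$ to $(2-\sqrt3)n-1$.
- Our main result attains this bound up to $O(\sqrt{n\log n})$, with real weights and for every target with nonzero diagonal.

## II. Preliminaries

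### A. Control theory

Suppose a hidden state $M$ produces linear outputs $C_1M,\dots,C_qM$. The *observability matrix* stacks the $C_j$, and its kernel is the *unobservable subspace*. The system is *observable* if this kernel is zero.

We use the following *generic rank principle*. Let the entries of a matrix be Laurent polynomials in positive parameters. Its maximal rank is attained on a dense open set, since a nonzero minor is nonzero on such a set. Hence finitely many such matrices attain their maximal ranks at a common point. If the matrix converges along some path after its rows are rescaled, the rank of the limit is at most the maximal rank.

### B. The gated state-space model

Throughout, $n\ge3$, positions are $0,\dots,n-1$, and matrices are real. A *causal matrix* is a lower triangular matrix. An *attention matrix* is a causal matrix with positive entries on and below the diagonal and unit row sums. These are exactly the outputs of a masked softmax.

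Let $N$ be the shift with entries $N_{b+1,b}=1$. A *filter* is a matrix $T=\sum_{s=0}^{n-1}t_sN^s$, and a *gate* is a diagonal matrix. A state-space layer has taps $t_s=CA^sB$. Every filter arises this way: take $A$ to be the cyclic permutation, whose eigenvalues are the $n$-th roots of unity, and take $B=e_0$ and $C=(t_0,\dots,t_{n-1})$.

Write $\mathcal H_k$ for the set of products (1). Hyena omits one outer gate, which changes the order by at most one.

### C. Matrix setup

The *stripe* $s$ of a matrix $M$ is the vector $M_s=(M_{b+s,b})_{0\le b<n-s}$. We call position $(b+s,b)$ an *edge* with *tail* $b$ and *head* $b+s$, and we write $M_s(z)=\sum_bM_{s,b}z^b$.

For $d\in\mathbb R_{>0}^n$ and $t\in\mathbb R^{n-1}$, define the *atom*

$$X(d,t)=D\Big(\sum_{s=1}^{n-1}t_sN^s\Big)D^{-1},\qquad D=\operatorname{diag}(d).$$

Its stripe $s$ is $t_sw_s(d)$, where $w_s(d)_b=d_{b+s}/d_b$. Let $\mathcal S_q$ be the closure of the set of sums of $q$ atoms. Then $\mathcal S_q+\mathcal S_r\subseteq\mathcal S_{q+r}$.

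Our hidden state is a strictly lower triangular matrix $M$. An atom has the *filter outputs*

$$\langle M_s,w_s(d)\rangle,\qquad 1\le s<n, \tag{2}$$

and the polynomial *gate output*

$$\sum_{s=1}^{n-1}t_s\,(z^s-1)\sum_bM_{s,b}\,w_s(d)_b\,z^b. \tag{3}$$

The number (2) is the derivative of $\langle M,X(d,t)\rangle$ in $t_s$. The coefficient of $z^a$ in (3) is its derivative in $\log d_a$. A family of atoms is therefore observable exactly when the sum of the atoms has surjective differential there. We call the family *gate-observable* if the outputs (3) alone determine $M$.

## III. Introductory methods

### A. The parameter count

Scalars pass freely between factors, and conjugation by $\operatorname{diag}(\lambda^a)$ takes filters to filters. Each order thus adds at most $2n-3$ dimensions to the $n$ dimensions of a single gate. Causal matrices have dimension $n(n+1)/2$, so about $n/4$ orders are needed.

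In the other direction, Neville elimination writes a generic unit lower triangular matrix as a product of $n-1$ bidiagonal ones. Each is a limit of gated two-tap filters, so $\mathcal H_{n-1}$ is dense.

### B. Universality from observability

A full-rank Jacobian usually gives only an open set of real matrices. Causality gives more, because a diagonal conjugation moves any unit lower triangular matrix close to the identity.

**Lemma 1.** Suppose $q$ atoms are observable and sum to zero. Then $\mathcal H_q$ contains every causal matrix with nonzero diagonal. If the atoms are gate-observable, one choice of filters serves for all these matrices.

**Lemma 2.** Suppose $q$ atoms are observable and their sum lies in $\mathcal S_r$. Then some $q+r$ atoms are observable and sum to zero.

It therefore suffices to find an observable family whose sum is cheap to cancel.

## IV. Theoretical results

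### A. Fixed filters: observability with roots of unity

In H3 and Hyena the gates depend on the input, while the filters are fixed after training.

**Theorem 1.** If $k<n/2$, then for any fixed filters the closure of the set of products (1) has measure zero among causal matrices. Conversely, let $p$ be the least prime above $n$. There are $(p+1)/2$ fixed filters with which every causal matrix with nonzero diagonal has the form (1).

*Remark.* The bounds differ by one when $n+1$ is prime. In general $p=n+O(n^{0.525})$ (Baker et al., 2001). All but one of the filters have at most three nonzero taps.

### B. Free filters: an obstruction from short stripes

**Theorem 2.** Suppose $k<n$ and

$$(n-k)(n-k-1)>2k(n-2).$$

Then $\mathcal H_k$ lies in a proper algebraic subset of the causal matrices, even if complex factors are allowed. This holds whenever $k<(2-\sqrt3)n-1$.

*Remark.* The model has $k$ taps at each lag, but the last stripes have fewer than $k$ entries. About $k^2/2$ taps are redundant, which the parameter count misses.

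### C. Free filters: observability at the threshold

**Theorem 3.** There is an absolute constant $C$ such that, if

$$k\ge(2-\sqrt3)\,n+C\sqrt{n\log n},$$

then every real causal matrix with nonzero diagonal lies in $\mathcal H_k$.

*Remark.* The filters account for $k$ entries of each stripe. About $(n-k)^2/2$ entries remain for $k$ gates, each with about $n$ parameters. Equating the two counts gives the constant $2-\sqrt3$. The proof must therefore use nearly every gate parameter. It gives each gate two or three stripes and uses coprimality to show that their entries can be moved almost independently.

*Corollary.* The following orders all equal $(2-\sqrt3)n+O(\sqrt{n\log n})$:

- the least order that represents every attention matrix exactly;
- the least order that approximates every causal matrix arbitrarily well;
- the least order that approximates a set of attention matrices of positive measure arbitrarily well.

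With the best fixed filters, all three equal $n/2+O(n^{0.525})$.

## V. Conclusions and limitations

We found the leading-order threshold at which gated causal convolutions match causal attention, for both fixed and free filters. Freeing the filters lowers it from $n/2$ to $(2-\sqrt3)n$.

We do not determine the exact integer threshold, and we do not know whether the inequality in Theorem 2 is the only obstruction. The results concern one channel without padding. They are existence results and give no bound on conditioning or training time.

The lower bounds hold however the gates are computed. The upper bounds let the gates depend on the whole target matrix, so they do not show that a given gating network can compute those gates causally from its input.

## Appendix

We write $\kappa=2-\sqrt3$ and $U=1-\kappa$, so that $U^2=2\kappa$.

### A. Universality from observability

*Proof of Lemma 1.* Let $\theta$ be the parameters of the atoms $X_1,\dots,X_q$. In the gate-observable case, let $\theta$ contain only their gates. The map

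$$\Phi(\theta,\varepsilon)=\varepsilon^{-1}\Big(\prod_{j=1}^q\big(I+\varepsilon X_j(\theta)\big)-I\Big)$$

takes strictly lower triangular values. It extends smoothly to $\varepsilon=0$, where it equals $\sum_jX_j(\theta)$. At the given parameters and $\varepsilon=0$, it vanishes and its differential in $\theta$ is surjective.

By the implicit function theorem, there is $\delta>0$ such that $\Phi(\theta,\delta)=Z$ is solvable for every strictly lower triangular $Z$ with $\|Z\|\le\delta$. Each $I+\delta X_j$ is a filter conjugated by a gate. So $\mathcal H_q$ contains every unit lower triangular matrix near $I$. In the gate-observable case, the filters do not depend on $Z$.

Write the target as $\Delta V$, with $\Delta$ diagonal and $V$ unit lower triangular. Conjugation by $G=\operatorname{diag}(\lambda^a)$ multiplies stripe $s$ by $\lambda^s$, so $GVG^{-1}$ is near $I$ for small $\lambda>0$. Finally,

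$$\Delta V=\Delta G^{-1}\,(GVG^{-1})\,G,$$

and the outer gates absorb $\Delta G^{-1}$ and $G$. $\square$

*Proof of Lemma 2.* Observability is an open condition, and the sum map is a submersion at an observable family. The sums of nearby observable families therefore fill a neighborhood of the given sum. One of these is exactly a sum of $r$ atoms. Append the negatives of those $r$ atoms. Adding atoms preserves observability. $\square$

### B. Fixed filters

*Proof of Theorem 1.* On a dense set of parameters, we may rescale $D_1,\dots,D_k$ to have first entry one. This leaves $n+k(n-1)$ parameters, which is less than $n(n+1)/2$ when $k<n/2$. The products then lie in a proper algebraic subset.

For the converse, take the atoms

$$X_s=N^s+N^{p-s},\qquad 1\le s\le(p-1)/2,$$

with all gates equal to the identity. Set $M_s=0$ for $s\ge n$. If the gate output of $X_s$ vanishes, then

$$(z^s-1)M_s(z)+(z^{p-s}-1)M_{p-s}(z)=0.$$

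Since $s$ and $p-s$ are coprime, the only common root of $z^s-1$ and $z^{p-s}-1$ is $1$. Hence $(z^{p-s}-1)/(z-1)$ divides $M_s(z)$. This divisor has degree $p-s-1\ge n-s$, whereas $M_s(z)$ has degree less than $n-s$. So $M_s=0$, and then $M_{p-s}=0$.

Every stripe occurs in one of these pairs, so the family is gate-observable. Append the atom $-\sum_sX_s$ and apply Lemma 1. $\square$

### C. The obstruction from short stripes

*Proof of Theorem 2.* By continuity, it suffices to treat invertible factors. With $E_j=(D_j\cdots D_k)^{-1}$, we can rewrite (1) as

$$W=\Delta\prod_{j=1}^kE_jT_jE_j^{-1},\qquad\Delta\text{ diagonal}.$$

Moving scalars into $\Delta$, we may assume each $T_j$ has $t_0=1$. Write $E_j=E_j'\operatorname{diag}(c\lambda^a)$, where the first two entries of $E_j'$ equal one. Absorbing the geometric factor into $T_j$ leaves $n-2$ parameters in each $E_j'$.

Put $r=n-k-1$. Stripes $0,\dots,r$ of a product of causal matrices depend only on stripes $0,\dots,r$ of the factors. Those stripes of $W$ are therefore rational functions of

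$$n+k(n-2)+kr$$

parameters. The number of their entries is

$$n+\sum_{s=1}^r(n-s)=n+kr+\frac{r(r+1)}2.$$

By hypothesis there are more entries than parameters, so the entries satisfy a nonzero polynomial relation.

Finally, if $k+1<\kappa n$, then $(n-k-1)^2>U^2n^2=2\kappa n^2>2kn$, which implies the hypothesis. $\square$

### D. Selecting edges with gates

Given a *potential* $u\in\mathbb R^n$, give the edge $(b+s,b)$ the *score* $u_{b+s}-u_b$. Let $h_s$ be the top score on stripe $s$, and let $E_s$ be the set of tails attaining it.

**Lemma 3.** For $d_a=\rho^{u_a}$, we have $\rho^{-h_s}w_s(d)\to\mathbf 1_{E_s}$ as $\rho\to\infty$. For any reals $c_s$, the matrix with stripes $c_s\mathbf 1_{E_s}$ lies in $\mathcal S_1$.

*Proof.* The first statement follows from $w_s(d)_b=\rho^{u_{b+s}-u_b}$. For the second, take $t_s=c_s\rho^{-h_s}$. $\square$

**Lemma 4.** Let $V$ be strictly lower triangular.

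(a) If each stripe $V_s$ is $m$-periodic, and is constant when $m\mid s$, then $V\in\mathcal S_{m+1}$.

(b) If each stripe has at most one nonzero entry, then $V\in\mathcal S_q$ for some $q\le12\sqrt n$.

*Proof.* (a) One atom with $d=\mathbf 1$ produces the stripes with $m\mid s$. For each residue $c$, take $u=-1$ on the class of $c$ modulo $m$, and $u=0$ elsewhere. On a stripe with $m\nmid s$, the top-scoring tails are those congruent to $c$, if there are any. By Lemma 3, $m$ further atoms supply the remaining entries in the limit.

(b) Consider any $h\ge1$ edges on distinct stripes. A random two-coloring of the positions shows that some $h'\ge h/4$ of them have all tails in one color and all heads in the other.

Call an ordered triple $(e,e',e'')$ of distinct edges among these *bad* if $\operatorname{head}(e')-\operatorname{tail}(e)$ is the stripe of $e''$. The first two edges determine the third, so there are at most $h'^2$ bad triples. Keep each edge independently with probability $\pi=(2h')^{-1/2}$, and delete one edge from every surviving bad triple. The expected number left is at least

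$$\pi h'-\pi^3h'^2=\sqrt{h'/8}\ge\sqrt{h/32}.$$

So there is a set $E$ of at least this size with no bad triple.

Put $u=1$ on the heads of $E$, $u=-1$ on its tails, and $u=0$ elsewhere. Each $e''\in E$ has score $2$. Any edge of score $2$ on its stripe joins the tail of some $e\in E$ to the head of some $e'\in E$. The triple is not bad, so two of $e,e',e''$ coincide, and in each case that edge is $e''$. By Lemma 3, every matrix supported on $E$ lies in $\mathcal S_1$.

Removing $E$ lowers $\sqrt h$ by at least $1/(2\sqrt{32})>1/12$. Starting from the support of $V$, at most $12\sqrt n$ rounds remove every edge. $\square$

### E. Observability of two or three stripes

For a stripe $1\le s<n-k$, define its *size* as $\sigma(s)=n-k-s$.

**Lemma 5.** Let $s_1,s_2,s_3$ have sizes $\sigma_1,\sigma_2,\sigma_3$, with $\sigma_3\le k$. Consider polynomials with $\deg P_l<\sigma_l$ satisfying

$$z^{\sigma_3}(z^{s_1}-1)P_1+z^k(z^{s_2}-1)P_2+(z^{s_3}-1)P_3=0. \tag{4}$$

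The space of solutions has dimension at most

$$\max\{0,\ \sigma_1+\sigma_2+\sigma_3-n+\gcd(s_1,s_2)\}.$$

The same holds for two stripes, with $\sigma_3=0$ and the last term of (4) omitted.

*Proof.* Modulo $z^{\sigma_3}$, the first two terms vanish and $z^{s_3}-1$ is a unit. Hence $P_3=0$, and

$$(z^{s_1}-1)P_1=-z^{k-\sigma_3}(z^{s_2}-1)P_2.$$

Let $\gamma=\gcd(s_1,s_2)$. The common roots of $z^{s_1}-1$ and $z^{s_2}-1$ are the $\gamma$-th roots of unity. So $P_1$ is divisible by $z^{k-\sigma_3}(z^{s_2}-1)/(z^\gamma-1)$, which has degree

$$k-\sigma_3+s_2-\gamma=n-\sigma_2-\sigma_3-\gamma.$$

Since $\deg P_1<\sigma_1$ and $P_1$ determines $P_2$, the bound follows. $\square$

### F. Packing the stripes

From now on $n$ is large, $k=\lceil\kappa n\rceil$, and $m=\lceil\sqrt{n\log n}\rceil$. All implied constants are absolute.

**Lemma 6.** There are at most $k$ disjoint *bins*, each of the form $\{s_1,s_2\}$ or $\{s_1,s_2,s_3\}$, that cover all but $O(m)$ of the stripes $1,\dots,n-k-1$ and satisfy:

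1. The sizes in a bin sum to at most $n+O(m)$, and $\sigma(s_3)\le k$ if $s_3$ is present.
2. $\gcd(s_1,s_2)\le m$.
3. Distinct members of a bin are incongruent modulo $m$. Also $s+s'\not\equiv n-k\pmod m$ for all members $s,s'$, equal or not.

*Proof.* We first solve a continuous version. Put

$$\omega=1-2\kappa=\sqrt3\,\kappa,\qquad \ell=\kappa\omega/U.$$

Then $U-\kappa=\omega$, $\kappa-\ell=\kappa^2/U$, and $\omega-\ell=\omega^2/U$. The table defines three types of bin, each parametrized by $\tau\in[0,1]$. The density of a slot is the mass of its type divided by the length of its range.

| Type | Mass | Slot | Range | Density |
|---|---|---|---|---|
| A | $\kappa\omega$ | $\ell\tau$ | $[0,\ell]$ | $U$ |
| | | $\kappa+(\omega-\ell)\tau$ | $[\kappa,U-\ell]$ | $\kappa U/\omega$ |
| | | $U-\omega\tau$ | $[\kappa,U]$ | $\kappa$ |
| B | $\kappa^2$ | $\kappa\tau$ | $[0,\kappa]$ | $\kappa$ |
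| | | $\kappa-(\kappa-\ell)\tau$ | $[\ell,\kappa]$ | $U$ |
| | | $U-\ell\tau$ | $[U-\ell,U]$ | $\kappa U/\omega$ |
| P | $\kappa^2$ | $\kappa+\omega\tau$ | $[\kappa,U]$ | $\kappa^2/\omega$ |
| | | $U-\omega\tau$ | $[\kappa,U]$ | $\kappa^2/\omega$ |

The slots of each type sum to $1$, and the masses sum to $\kappa$. Away from endpoints, the total density is $U+\kappa=1$ on $[0,\kappa]$. On $[\kappa,U]$ it is

$$\frac{\kappa U}{\omega}+\kappa+\frac{2\kappa^2}{\omega}=\frac{\kappa(2-\kappa)}{\omega}=1.$$

In types A and B, the smallest slot is at most $(\kappa+\ell)/2<\kappa$.

For each type of mass $\mu$, create $\lfloor\mu n\rfloor$ bins at the values $\tau=i/\lfloor\mu n\rfloor$, where $1\le i\le\lfloor\mu n\rfloor$. This gives at most $k$ bins. The *ideal size* of a slot is $n$ times its value. In each triple, label a smallest slot with index $3$.

Because the total density is one, the number of ideal sizes at most $x$ is $x+O(1)$ for $0\le x\le Un$. Sort the slots by ideal size. There are $Un+O(1)$ of them, and the $r$-th has ideal size $r+O(1)$.

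Let $R$ be the largest multiple of $m$ that exceeds neither the number of slots nor $n-k-1$. Split $1,\dots,R$ into consecutive blocks of length $m$. Assign the sizes $1,\dots,R$ to the first $R$ slots by an independent uniform permutation of each block. Each size specifies a stripe. Discard the $O(m)$ bins that have an unassigned slot. Every assigned size is within $O(m)$ of its ideal size, so condition 1 holds for large $n$.

The stripes in a block are $m$ consecutive integers. Given the stripe of one slot, that of another is uniform on at least $m-1$ members of its block. Also, $2s\equiv n-k$ has at most two solutions modulo $m$. A bin therefore violates condition 3 with probability $O(1/m)$.

Let $\nu(s)$ be the number of divisors of $s$. Each divisor of $s_1$ exceeding $m$ has at most one multiple in the block of $s_2$. Given $s_1$, condition 2 thus fails with probability at most $\nu(s_1)/(m-1)$. Different bins have different $s_1$, and $\sum_{s\le n}\nu(s)\le n(1+\log n)$.

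The expected number of bins violating condition 2 or 3 is therefore $O(n\log n/m)=O(m)$. Choose an outcome meeting this bound and discard those bins. $\square$

### G. Observability at the threshold

*Proof of Theorem 3.* Theorem 1 covers bounded $n$ once $C$ is large, and $\mathcal H_q\subseteq\mathcal H_{q+1}$. It suffices to find, for large $n$, a family of $k+O(m)$ observable atoms with sum zero.

*Step 1: the atoms.* List the bins of Lemma 6 as $B_0,\dots,B_{k-1}$, allowing empty ones. Atom $i$ has taps $t_s=1$ for $s\in B_i$ and $t_s=0$ otherwise. Its gate $d^{(i)}$ agrees with an $m$-periodic sequence except at the two positions $i$ and $n-k+i$. This gate has $m+2$ positive parameters, which we choose below.

For each stripe $s<n-k$ that lies in no bin, add the atom $N^s$ with the identity gate. There are $O(m)$ of these.

Each output involves either a single stripe or only the stripes of a single bin. The unobservable subspace is therefore a direct sum, with one summand for each bin and one for each stripe outside the bins.

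*Step 2: stripes outside the bins.* If $s<n-k$ lies in no bin, its added atom has gate output $(z^s-1)M_s(z)$. Its summand is zero.

If $s\ge n-k$, every tail $b$ of the stripe satisfies $b<k$. Give atom $b$ the potential that is $-1$ at $b$ and zero elsewhere. By Lemma 3, its rescaled filter output tends to $M_{s,b}$. By the generic rank principle, this summand is zero for generic parameters.

*Step 3: the bins.*

**Claim.** For generic parameters, the summand of each bin has dimension $O(m)$.

*Proof of claim.* Fix a nonempty bin $B_j$, with $\sigma_3=0$ if it is a pair. Set

$$\lambda(s_1)=\sigma_3,\qquad\lambda(s_2)=k,\qquad\lambda(s_3)=0.$$

Take $d^{(j)}=\mathbf 1$. For $i\ne j$, take $d^{(i)}_a=\rho^{u_a}$ with the following potential:

- $u_i=-4$ and $u_{n-k+i}=4$.
- At every other position, $u_a=\varphi(a\bmod m)$.
- For $s\in B_j$, the value of $\varphi$ at $i+s$ is $1$ if $i<\lambda(s)$ and $-1$ otherwise. At all other residues, $\varphi=0$.

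Condition 3 of Lemma 6 shows that $\varphi$ is well defined, and that it vanishes at $n-k+i-s$ for every $s\in B_j$. These gates have the form required in Step 1.

Consider a stripe $s\in B_j$. Since $0<s<n-k$, neither $i+s$ nor $n-k+i-s$ is one of the two exceptional positions. The edge with tail $i$ has score $5$ if $i<\lambda(s)$, and score $3$ otherwise. The edge with head $n-k+i$ has tail $\sigma(s)+i$ and score $4$. Every other edge has score at most $2$.

By Lemma 3, the rescaled filter output of atom $i$ on this stripe tends to

$$\begin{cases}M_{s,i}&\text{if }i<\lambda(s),\\[2pt] M_{s,\sigma(s)+i}&\text{if }i\ge\lambda(s).\end{cases}$$

The stripe has $\sigma(s)+k$ tails. As $i$ runs through $0,\dots,k-1$, the displayed tails are exactly those outside the window $[\lambda(s),\lambda(s)+\sigma(s))$.

Only the index $i=j$ is missing. Imposing its condition as well, on each of the at most three stripes, lowers the dimension of the limiting kernel by at most $3$. We then have

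$$M_s(z)=z^{\lambda(s)}P_s(z),\qquad\deg P_s<\sigma(s).$$

The gate output of atom $j$ vanishes exactly when (4) holds. By Lemma 5 and conditions 1 and 2 of Lemma 6, its solution space has dimension $O(m)$. The generic rank principle proves the claim. $\square$

Fix parameters for which Step 2 and the claim hold for all summands at once.

*Step 4: the remaining unobservable directions.* If $M_s\ne0$, then $\langle M_s,w_s(d)\rangle$ is a nonzero Laurent polynomial in $d$, because the monomials $d_{b+s}/d_b$ are distinct. Adding an atom with $t=0$ and a suitable gate therefore lowers the dimension of any given nonzero summand.

So $O(m)$ such atoms reduce a given summand to zero. By the generic rank principle, the same $O(m)$ atoms can serve every bin. We now have $k+O(m)$ observable atoms.

*Step 5: cancelling the sum.* Let $V$ be their sum. For $s\in B_j$, we have $V_s=w_s(d^{(j)})$. Every other stripe of $V$ is constant.

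Replace each $d^{(j)}$ by its underlying periodic sequence. This changes at most four entries of each stripe, namely the edges touching the two exceptional positions. The resulting matrix has $m$-periodic stripes, which are constant when $m\mid s$.

Thus $V$ is the sum of one matrix of the kind in Lemma 4(a) and four of the kind in Lemma 4(b). Hence $V\in\mathcal S_r$ for some $r\le m+1+48\sqrt n=O(m)$. Lemma 2 gives $k+O(m)$ observable atoms with sum zero, and Lemma 1 completes the proof. $\square$

*Proof of the Corollary.* Theorems 1 and 3 give the upper bounds, since matrices with nonzero diagonal are dense and include all attention matrices.

For the lower bounds, note that the closure of the set of products (1) is invariant under positive row scaling, with either fixed or free filters. Every causal matrix with positive entries on and below the diagonal is uniquely a positive row scaling of an attention matrix. If the closure contained a set of attention matrices of positive measure, Fubini's theorem would give it positive measure among causal matrices. Theorems 1 and 2 rule this out below the stated thresholds. $\square$
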